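\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.0cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\CTsimp}{C_{\mathrm T}^{(1)}}
\newcommand{\CTsimpenv}{C_{\mathrm T}^{(1),\leq}}
\newcommand{\ellmax}{\ell_{\max}}

\title{A Short Proof That Non-Simple T-Prescriptions\\ Outperform Simple Ones at Infinitely Many Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Titchener et\,al., Sch\"urmann proved the following for every fixed finite alphabet with at least two letters. For infinitely many $N$, some T-prescription of maximum codeword length exactly $N$ has larger T-complexity than every simple prescription of maximum codeword length at most $N$. We give a short, self-contained proof by one extremal choice. Given $n\geq2$, take a simple prescription that minimizes its length minus $n$ times its number of steps, using as few steps as possible. Doubling its last copy factor gives a gain at a length greater than $n$. The minimum exists because each step with a short copy pattern lowers a binary counter. No asymptotic estimate is needed, and prefix-freeness is never used.
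\end{abstract}

\section{Introduction}

T-complexity measures a finite word by the copying steps that build a T-code in which the word is a longest codeword \cite{TitchenerEtAl2005}. A T-prescription lists these steps. A step with copy pattern $p$ and copy factor $k$ adds $k|p|$ to the maximum codeword length and $\log_2(k+1)$ to the complexity. The prescription is simple if every copy factor is $1$. Titchener et\,al.\ found lengths at which non-simple prescriptions do better than all simple ones, and asked whether there are infinitely many \cite[Sec.~11]{TitchenerEtAl2005}.

Sch\"urmann \cite{Schuermann2026a} showed that there are. His proof uses prefix-freeness to show that no copy pattern recurs. A count of distinct words then shows that the least length $L_m$ reached by $m$ simple steps grows superlinearly, so the increments $L_m-L_{m-1}$ jump upward infinitely often. At each jump he doubles the last copy factor of a prescription attaining $L_m$.

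A revised version \cite{Schuermann2026b} contains two further arguments with stronger conclusions. Its Section~3 obtains a gain on a set of lengths of density one, using that simple complexities are integers. This deduction is brief, but rests on two results of Clark and Teutsch \cite{ClarkTeutsch2015}: the maximal T-complexity at length $N$ increases strictly with $N$, and it has order $N/\log N$. Theorem~5.1 of \cite{Schuermann2026b} uses generating functions to show that the gain is positive for all large $N$ and has order $N^{\log_2(3/2)}/(\log N)^2$.

This note gives a simpler proof of the theorem of \cite{Schuermann2026a}. We keep Sch\"urmann's idea of doubling the last factor and replace the argument that finds a prescription to apply it to. Apart from the length formula, we need only one fact, which is visible in the definition: a step deletes its copy pattern and inserts only longer words. Prefix-freeness, the distinctness of copy patterns, growth rates, the thresholds $L_m$ and the monotonicity of the maximum all drop out.

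Both of our tools are classical. Replacing a constraint by a linear penalty is the discrete Lagrange multiplier method \cite{Everett1963}; such a penalty is used for upper bounds on T-complexity in \cite[Secs.~4--5]{Schuermann2026b}. The binary counter is a finite case of the termination argument in which an object is replaced by objects of lower rank \cite{DershowitzManna1979}.

\section{Problem and Main Theorem}

Let $\A$ be a fixed finite alphabet with $r\geq2$ letters. We write $\CT(P)$ for the T-complexity of a prescription $P$ and $\ellmax(P)$ for its maximum codeword length, or \emph{length} for short. Formal definitions follow in Section~\ref{sec:definitions}. For $N\geq1$ put, as in \cite{Schuermann2026a},
\begin{align}
\CT(N)&=\max\{\CT(P):\ellmax(P)=N\},\\
\CTsimp(N)&=\max\{\CT(P):P\text{ simple},\ \ellmax(P)=N\},\\
\CTsimpenv(N)&=\max\{\CT(P):P\text{ simple},\ \ellmax(P)\leq N\},
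\end{align}
where $P$ ranges over valid prescriptions and $\max\emptyset=-\infty$.

\begin{theorem}[Gains at arbitrarily large lengths; Sch\"urmann]
\label{thm:main}
For each alphabet size $r\geq2$, infinitely many $N$ satisfy
\begin{equation}
\CT(N)>\CTsimpenv(N)\geq\CTsimp(N).
\end{equation}
\end{theorem}

The second inequality holds by definition, so only the first requires proof.

\section{Definitions and Well-Definedness}
\label{sec:definitions}

Let $\A^+$ be the set of nonempty words over $\A$. The length of a word $p$ is $|p|$, and $p^j$ consists of $j$ copies of $p$.

\begin{definition}[T-augmentation]
For a finite set $C\subset\A^+$, a copy pattern $p\in C$ and an integer copy factor $k\geq1$, let
\begin{equation}
\label{eq:augmentation}
C_{(p)}^{(k)}=\bigl\{p^js:s\in C\setminus\{p\},\ 0\leq j\leq k\bigr\}\cup\bigl\{p^{k+1}\bigr\}.
\end{equation}
\end{definition}

\begin{definition}[T-prescription]
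A sequence of steps $P=((p_1,k_1),\ldots,(p_m,k_m))$, with $m\geq0$, is a valid T-prescription if $p_i\in C_{i-1}$ for all $i$, where $C_0=\A$ and $C_i=(C_{i-1})_{(p_i)}^{(k_i)}$. Its arity is $m$, and
\begin{equation}
\CT(P)=\sum_{i=1}^m\log_2(k_i+1),\qquad \ellmax(P)=\max_{w\in C_m}|w|.
\end{equation}
It is simple if all $k_i$ equal $1$, in which case $\CT(P)=m$.
\end{definition}

All prescriptions below are valid. The sets $C_i$ are the usual T-codes. They are known to be prefix-free, but neither formula \eqref{eq:augmentation} nor our proof depends on this.

By Lemma~\ref{lem:length} below, $\ellmax(P)\leq N$ forces $m$, every $k_i$ and every $|p_i|$ to be less than $N$. The three maxima of Section~2 are therefore taken over finite sets.

\begin{example}[A binary gain at length $11$]
Over $\{0,1\}$, simple steps at $0,1,00,01,11$ give length $9$ and complexity $5$. With the last factor doubled, the length is $11$ and the complexity is $4+\log_23>5$.

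A simple binary prescription has at most two steps at letters. Only these steps create two-letter codewords: the first creates two and the second creates one. By Lemma~\ref{lem:length}, six simple steps thus need length at least $1+(1+1)+(2+2+2)+3=12$. Hence $\CT(11)>\CTsimpenv(11)=5$. This is the case $n=3$ of the construction below.
\end{example}

\section{Proof of the Theorem}

We begin with the standard length formula, proved as in \cite[Lemma~2.3]{Schuermann2026b}, and with the counter.

\begin{lemma}[Length formula]
\label{lem:length}
Every prescription $P=((p_1,k_1),\ldots,(p_m,k_m))$ satisfies
\begin{equation}
\ellmax(P)=1+\sum_{i=1}^mk_i|p_i|.
\end{equation}
\end{lemma}

\begin{proof}
Each word in \eqref{eq:augmentation} has the form $p^js$ with $s\in C$ and $j\leq k$, and all words $p^ks$ with $s\in C$ occur. So a step raises the maximum length, initially $1$, by exactly $k|p|$.
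\end{proof}

\begin{lemma}[Boundedly many short copy patterns]
\label{lem:counter}
Let $n\geq2$, and let $t$ be the number of nonempty words shorter than $n$. In any prescription, fewer than $2^t$ steps have a copy pattern shorter than $n$.
\end{lemma}

\begin{proof}
List these $t$ words, shorter words first. Record which of them lie in the current code as a $t$-digit binary number, with $1$ for present and the first word as the leading digit. By \eqref{eq:augmentation}, a step at $p$ deletes $p$, keeps all other codewords, and inserts only words longer than $p$. If $|p|\geq n$, the number is unchanged. If $|p|<n$, the digit of $p$ turns from $1$ to $0$ and no earlier digit changes, so the number decreases. It lies in $\{0,\ldots,2^t-1\}$, and hence decreases fewer than $2^t$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an integer $n\geq2$. It suffices to find a gain at some length $N>n$. To a simple prescription $Q$ with copy patterns $q_1,\ldots,q_h$ assign the integer cost
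\begin{equation}
c(Q)=\ellmax(Q)-nh=1+\sum_{i=1}^h\bigl(|q_i|-n\bigr).
\end{equation}
By Lemma~\ref{lem:counter}, fewer than $2^t$ summands are negative, so $c(Q)>-n2^t$. We may therefore choose a simple prescription $P$ of least cost and, subject to this, of least arity $m$. From $c(Q)\geq c(P)$ we get
\begin{equation}
\label{eq:gap}
\ellmax(Q)\geq\ellmax(P)+n\qquad\text{for every simple $Q$ of arity greater than $m$.}
\end{equation}

Appending to $P$ a simple step at a longest codeword adds $\ellmax(P)$ to the length, so \eqref{eq:gap} gives $\ellmax(P)\geq n$. In particular, $P$ is not empty. Its last copy pattern $p$ satisfies $|p|<n$, since otherwise deleting the last step would lower the arity without raising the cost.

Let $\widehat P$ be $P$ with its last step $(p,1)$ replaced by $(p,2)$. It is valid because the earlier steps are unchanged. Its length $N=\ellmax(P)+|p|$ satisfies
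\begin{equation}
n<N<\ellmax(P)+n.
\end{equation}
By \eqref{eq:gap}, a simple prescription of length at most $N$ has arity at most $m$. Hence
\[
\CT(N)\geq\CT(\widehat P)=m-1+\log_23>m\geq\CTsimpenv(N).\qedhere
\]
\end{proof}

\section{Conclusion}

The gain comes from comparing two lengths with the same number $n$. For the chosen prescription, any increase in the number of simple steps requires at least $n$ more letters, while a second copy of the last pattern requires fewer than $n$. In the notation of \cite{Schuermann2026a}, its arity satisfies $L_m-L_{m-1}<n\leq L_{m+1}-L_m$. The minimization thus lands on one of the threshold jumps without any study of the sequence $(L_m)$.

This proves the full theorem of \cite{Schuermann2026a}, including the comparison with the simple upper envelope, with the same gain of at least $\log_23-1$. It does not recover the stronger results of \cite{Schuermann2026b} on the frequency and size of the gain.

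\begin{thebibliography}{9}

\bibitem{TitchenerEtAl2005}
M.~R. Titchener, R.~Nicolescu, L.~Staiger, A.~Gulliver and U.~Speidel,
Deterministic complexity and entropy,
\emph{Fundamenta Informaticae} \textbf{64} (2005), 443--461.

\bibitem{Schuermann2026a}
T.~Sch\"urmann,
Non-simple T-prescriptions yield T-complexity gains infinitely often,
arXiv preprint, June 2026; earlier version of \cite{Schuermann2026b}.

\bibitem{Schuermann2026b}
T.~Sch\"urmann,
The asymptotic gain of non-simple T-prescriptions in maximal T-complexity,
arXiv:2606.13766, revised version.

\bibitem{ClarkTeutsch2015}
G.~Clark and J.~Teutsch,
Maximizing T-complexity,
\emph{Fundamenta Informaticae} \textbf{139} (2015), 1--19.
Proposition~6.1 and Theorem~6.3 are cited as reported in \cite[Sec.~3]{Schuermann2026b}.

\bibitem{Everett1963}
H.~Everett III,
Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,
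\emph{Operations Research} \textbf{11} (1963), 399--417.

\bibitem{DershowitzManna1979}
N.~Dershowitz and Z.~Manna,
Proving termination with multiset orderings,
\emph{Communications of the ACM} \textbf{22} (1979), 465--476.

\end{thebibliography}

\end{document}
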